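\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\dnn}{\mathrm{dnn}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title[Relaxations of rank-one approximations of nonnegative tensors]{Constant Order Relaxations of Best Rank-One Approximations of Nonnegative Tensors Have Arbitrarily Small Gap Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sums of squares (SOS) and doubly nonnegative (DNN) hierarchies over the multi-sphere for the best rank-one approximation of an entrywise nonnegative tensor. If the tensor has order $d$ and $N$ entries, we prove that the $r$-th relaxation, $r\geq d$, overestimates the norm of the best approximation by a factor of at most $N^{C_d/\log r}$. Hence, for fixed $d$ and $\epsilon>0$, a relaxation of constant order is accurate within $N^\epsilon$. Earlier bounds at constant order were fixed powers of the dimension. If the tensor also satisfies a hypercontractive inequality with a fixed margin, an order polylogarithmic in $N$ gives the factor $1+\epsilon$. Two lower bounds are given for nonnegative symmetric tensors of order four. The exponent cannot be made smaller than $c/(r\log r)$. Moreover, the DNN hierarchy based on P\'olya's multiplier has no such guarantee: in dimension $n$, it can be wrong by a factor $n^c$ at all orders up to $n^c$. The results concern optimal values, not the extraction of solutions.
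\end{abstract}
\keywords{Nonnegative tensor, rank-one approximation, spectral norm, multi-form, sums of squares, doubly nonnegative relaxation, approximation bound}
\subjclass[2020]{15A69; 90C22; 90C23; 68W25}
\maketitle

\section{Introduction}\label{sec:introduction}

Images, videos, contingency tables and hypergraphs all give rise to tensors with nonnegative entries. A common way of factorizing such a tensor is to compute a sequence of best nonnegative rank-one approximations \cite{SH-05}. Each of these amounts to maximizing a multi-form over a product of unit spheres. For a nonnegative matrix this is a singular value problem. For tensors of higher order it is NP-hard, even with nonnegative entries \cite{HL-13,MS-65}. Local methods such as the higher order power method \cite{DDV-00} produce candidates quickly, but do not say how far a candidate is from the optimum.

Upper bounds come from semidefinite relaxations. Nie and Wang \cite{NW-14} applied the sums of squares (SOS) method of Lasserre \cite{L-01} to rank-one approximations. Hu, Sun and Toh \cite{HST-19} required the moments to be nonnegative as well. They obtained a doubly nonnegative (DNN) relaxation, and extended it to a convergent hierarchy by means of P\'olya's multiplier. Both papers found the lowest order relaxations to be very accurate in experiments. The worst case bounds in \cite{N-12,HST-19}, however, grow like the square root of the number of entries. It is natural to ask how much a higher, but still constant, order can guarantee.

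For tensors with entries of both signs, random instances keep a gap that is a fixed power of the dimension at every constant order of the SOS hierarchy \cite{HKPRSS-17}. The general convergence rates \cite{DW-12,FF-21} take effect only when the order is comparable to the dimension. More is known for forms of degree $d$ in $n$ variables with nonnegative coefficients. Barak, Kelner and Steurer \cite{BKS-14} showed that a logarithmic order gives a small additive error; see \cite{LW-26,GJ-26} for recent developments. That error is measured against the norm of a matrix flattening, which can exceed the optimum by a power of $n$. Bhattiprolu, Ghosh, Guruswami, Lee and Tulsiani \cite{BGGLT-17} obtained the ratio $O_d((n/q)^{d/4-1/2})$ from a relaxation of size $n^{O(q)}$. They also found a gap of about $n^{1/6}$ for the lowest order relaxation of quartic forms, and extended it to the higher orders of a weaker, spectral hierarchy. This left open whether a fixed power of $n$ is lost at all constant orders of the SOS hierarchy itself.

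This article shows that it is not. For every nonnegative tensor of order $d$ with $N$ entries, the $r$-th SOS relaxation over the multi-sphere, and therefore also the $r$-th DNN relaxation, is accurate within the factor
\[
N^{C_d/\log r}\qquad(r\geq d),
\]
where $C_d$ depends only on $d$ (cf.\ Theorem~\ref{thm:main}). No constraint has to be added to the standard relaxations. For fixed $d$ and $\epsilon>0$, a constant order thus gives the ratio $N^\epsilon$, and the order $N^\epsilon$ gives a constant ratio. If the tensor satisfies a hypercontractive inequality with a fixed margin, a polylogarithmic order gives the ratio $1+\epsilon$ (cf.\ Theorem~\ref{thm:hyper}). In the other direction, the exponent for quartic forms is at least $c/(r\log r)$ (cf.\ Proposition~\ref{prop:lower}).

The bound can also be read as a Positivstellensatz, with the powers of $\|\x\|^2$ as multipliers. The choice of multiplier turns out to be essential. With the powers of $\mathbf e^{\mathsf T}\x$ used in \cite{HST-19}, a polynomial gap survives up to a polynomial order, already for nonnegative symmetric tensors of order four (cf.\ Theorem~\ref{thm:polya}).

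The proof of the upper bound rests on entrywise powers of moments. If a relaxation overestimates the optimum, then raising suitably prepared moments to a power slightly larger than one makes the overestimate worse. This can be repeated only a bounded number of times, since a trivial bound holds at the lowest order. The moments are prepared by one formal sweep of the power method \cite{DDV-00}. We borrow the reweighting of moments by squares from \cite{BKS-14,BKS-17}, and the comparison with the square root of a probability vector from \cite{BKS-14}. The log-density heuristic for dense subgraphs \cite{BCCFV-10} suggested that the exponent should tend to zero, but it is not used in the proofs.

Section~\ref{sec:preliminary} introduces the problem and its relaxations. Section~\ref{sec:upper} defines an auxiliary problem (cf.\ Section~\ref{sec:aux}) and proves a contraction inequality for it (cf.\ Section~\ref{sec:contraction}). From this we derive the worst case bound (cf.\ Section~\ref{sec:bound}), the bound for hypercontractive tensors (cf.\ Section~\ref{sec:hyper}) and the Positivstellensatz (cf.\ Section~\ref{sec:positive}). The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:con} lists what remains open.

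\section{Preliminaries}\label{sec:preliminary}

We use the partially symmetric setting of \cite{HST-19}. Let
\[
\A\in\Sym(\otimes^{\alpha_1}\R^{n_1})\otimes\dots\otimes\Sym(\otimes^{\alpha_p}\R^{n_p}),\qquad
d:=\sum_{i=1}^p\alpha_i\geq2,\qquad N:=\prod_{i=1}^pn_i^{\alpha_i}\geq2 .
\]
Thus $\A$ has order $d$ and $N$ entries. Its entrywise absolute value is $|\A|$. For $\x=(\x^{(1)},\dots,\x^{(p)})$, the associated multi-form is
\[
f_\A(\x):=\big\langle\A,(\x^{(1)})^{\otimes\alpha_1}\otimes\dots\otimes(\x^{(p)})^{\otimes\alpha_p}\big\rangle .
\]
Norms of vectors are Euclidean unless stated otherwise, logarithms are natural, and $\mathbf e$ is the vector of all ones.

\subsection{Rank-one approximation}
Put
\begin{equation}\label{eq:lambda}
\lambda(\A):=\max\big\{f_\A(\x):\|\x^{(i)}\|=1,\ \x^{(i)}\geq\mathbf 0,\ i=1,\dots,p\big\}.
\end{equation}
If $\A\geq0$, a best nonnegative rank-one approximation of $\A$ has norm $\lambda(\A)$, and its squared Hilbert--Schmidt distance to $\A$ is $\|\A\|^2-\lambda(\A)^2$ (cf.\ \cite[Section~2.1]{HST-19}). In this case $|f_\A(\x)|\leq f_\A(|\x|)$, so $\lambda(\A)$ is also the maximum of $|f_\A|$ over the whole multi-sphere.

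Banach's theorem \cite{B-38} says that the absolute value of a real symmetric multilinear form, on unit vectors, attains its maximum at equal arguments. Applying it to each group of variables, we get
\begin{equation}\label{eq:banach}
\lambda(\A)=\max\big\{\langle\A,\mathbf z_1\otimes\dots\otimes\mathbf z_d\rangle:\|\mathbf z_1\|=\dots=\|\mathbf z_d\|=1\big\}\qquad\text{for }\A\geq0 .
\end{equation}

\subsection{SOS and DNN relaxations}
A \textit{pseudo-expectation of order $r$} is a linear functional $L$ on the polynomials of degree at most $2r$ such that $L(1)=1$ and $L(h^2)\geq0$ whenever $\deg h\leq r$. It satisfies the Cauchy--Schwarz inequality $L(gh)^2\leq L(g^2)L(h^2)$ for $\deg g,\deg h\leq r$. We call $L$ \textit{spherical} if
\[
L\big(h\cdot(\|\x^{(i)}\|^2-1)\big)=0\quad\text{for all $i$ and all $h$ with }\deg h\leq2r-2 .
\]
For $2r\geq d$, the $r$-th relaxations of \eqref{eq:lambda} are
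\begin{align*}
\lambda_r^{\sos}(\A)&:=\sup\{L(f_\A):L\text{ is spherical of order }r\},\\
\lambda_r^{\dnn}(\A)&:=\sup\{L(f_\A):L\text{ is spherical of order $r$ and nonnegative on all monomials}\}.
\end{align*}
The first is Lasserre's relaxation \cite{L-01}. In the second, the moment matrix is doubly nonnegative. Both are semidefinite programs of size $(n_1+\dots+n_p)^{O(r)}$, and
\[
\lambda(\A)\leq\lambda_r^{\dnn}(\A)\leq\lambda_r^{\sos}(\A).
\]

We may regard $\A$ as a tensor with $d$ separate modes and no symmetry. By \eqref{eq:banach}, this does not change $\lambda(|\A|)$. It can only increase $\lambda_r^{\sos}(\A)$. Indeed, substituting $\x^{(i)}$ for each of the $\alpha_i$ corresponding vector variables turns a spherical pseudo-expectation in $p$ vectors into one in $d$ vectors, with the same order and objective value. Upper bounds therefore need to be proved only for multilinear forms.

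\section{Approximation Bounds}\label{sec:upper}

We index the $d$ modes by disjoint finite sets $V_1,\dots,V_d$, called \textit{blocks}, with one variable $x_j$ for each $j\in V:=V_1\cup\dots\cup V_d$. Entries of tensors are indexed by $e=(e_1,\dots,e_d)\in V_1\times\dots\times V_d$. We put $\x^e:=x_{e_1}\cdots x_{e_d}$, and write $e\ni j$ if $j$ is a coordinate of $e$. In Sections~\ref{sec:aux} and~\ref{sec:contraction}, the tensor $\A=(a_e)$ is nonnegative and nonzero.

\subsection{Powers of moments}\label{sec:aux}
Let $L$ be a pseudo-expectation of order $k\geq d$, not necessarily spherical, and let $T\geq1$ be a real number. Relative to $(L,T)$, the block $V_i$ is \textit{normalized} if $\sum_{j\in V_i}L(x_j^2)^T\leq1$. It is \textit{bounded} if
\[
\sum_{j\in V_i}L(h^2x_j^2)^T\leq L(h^2)^T\quad\text{for all $h$ with }\deg h\leq k-1 .
\]
A bounded block is normalized. The pair $(L,T)$ is \textit{$k$-admissible} if all blocks are normalized and all but at most one are bounded. For a nonnegative tensor $\B=(b_e)$, define
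\[
\val(\B;L,T):=\sum_eb_e|L(\x^e)|^T,\qquad
\Lambda_k(\B):=\sup\{\val(\B;L,T):(L,T)\text{ is $k$-admissible}\}.
\]

A \textit{weight} is a vector $\uu\in\R^V$ with positive entries that sum to one on each block. For $0\leq t<1$, let $\A_{\uu,t}$ be the tensor with entries $a_e(\uu^e)^{t/2}$. Taking suprema over all weights, we set
\[
\Lambda_{k,t}(\A):=\sup_\uu\Lambda_k(\A_{\uu,t}),\qquad
\omega_t(\A):=\sup_\uu\sum_ea_e(\uu^e)^{(1+t)/2}.
\]
These quantities are used only in the analysis. Both are positive; for the first, let $L$ be the evaluation at a tuple of positive unit vectors. Since the square root of a weight is a tuple of unit vectors and $\uu^e\leq1$, we have
\begin{equation}\label{eq:omega}
\omega_t(\A)\leq\lambda(\A).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $k\geq d$ and $0\leq s\leq t<1$.
\begin{enumerate}
\item[(i)] If $|\A'|=\A$ and $r\geq k$, then $\lambda_r^{\sos}(\A')\leq\Lambda_{k,0}(\A)$.
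\item[(ii)] $\Lambda_{k,t}(\A)\leq\sum_ea_e\leq\min\{\sqrt N\,\lambda(\A),\ N\omega_t(\A)\}$.
\item[(iii)] $\Lambda_{k,s}(\A)\leq N^{(t-s)/2}\Lambda_{k,t}(\A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $L$ is spherical, its restriction to order $k$ is $k$-admissible with $T=1$, and $L(f_{\A'})\leq\val(\A;L,1)$.

(ii) Let $(L,T)$ be $k$-admissible. If $j$ lies in a bounded block, then $L(h^2x_j^2)\leq L(h^2)$. Using this $d-1$ times, and then the normalization of the remaining block, gives $L(\x^e)^2\leq L((\x^e)^2)\leq1$. This proves the first inequality. Constant unit vectors give $\lambda(\A)\geq N^{-1/2}\sum_ea_e$. Weights tending to point masses give $\omega_t(\A)\geq\max_ea_e$.

(iii) We may assume $t>0$. Given a weight $\uu$, put $Z_i:=\sum_{j\in V_i}u_j^{s/t}$, which is at most $|V_i|^{1-s/t}$ by concavity. The weight $v_j:=u_j^{s/t}/Z_i$, $j\in V_i$, satisfies $u_j^{s/2}\leq|V_i|^{(t-s)/2}v_j^{t/2}$. Hence $\A_{\uu,s}\leq N^{(t-s)/2}\A_{\vv,t}$ entrywise.
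\end{proof}

\subsection{A contraction inequality}\label{sec:contraction}
Throughout this subsection, we fix $k\geq d$, $0<t<1$ and a weight $\uu$, and write
\[
\B:=\A_{\uu,t},\qquad K:=\Lambda_{k,t}(\A).
\]
Relative to a pair $(L,T)$ with $L$ of order $\ell$, the block $V_i$ is called \textit{spread} if
\begin{equation}\label{eq:spread}
\sum_{j\in V_i}\Big(\frac{v_j}{u_j}\Big)^tL(h^2x_j^2)^T\leq L(h^2)^T
\end{equation}
for all $h$ with $\deg h\leq\ell-1$ and all positive probability vectors $\vv$ on $V_i$. The choice $v_j=u_j$ shows that a spread block is bounded.

The first lemma makes one block spread by a step of the power method.

\begin{lemma}\label{lem:step}
Let $\ell\geq k$, and let $(L,T)$ be $2d\ell$-admissible with all blocks other than $V_i$ bounded. Then there is an $\ell$-admissible pair $(L',T)$ for which all blocks are bounded, $V_i$ is spread, and
\[
\val(\B;L',T)\geq\val(\B;L,T)^2/K .
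\]
Every other block that is spread for $(L,T)$ is spread for $(L',T)$.
\end{lemma}

\begin{proof}
\textit{The substitution.} For $j\in V_i$, let $s_j:=\sum_{e\ni j}b_e|L(\x^e)|^T$. Put $q_j:=0$ if $s_j=0$, and otherwise
\[
q_j:=\sum_{e\ni j}c_e\frac{\x^e}{x_j},\qquad
c_e:=s_j^{1/T-1}\,b_e\operatorname{sign}(L(\x^e))\,|L(\x^e)|^{T-1}.
\]
The polynomial $q_j$ has degree at most $d-1$ and does not involve the block $V_i$. By construction,
\begin{equation}\label{eq:norming}
L(x_jq_j)=s_j^{1/T}.
\end{equation}
By H\"older's inequality, every linear functional $\xi$ on the multilinear forms satisfies
\begin{equation}\label{eq:holder}
|\xi(x_jq_j)|^T\leq\sum_{e\ni j}b_e|\xi(\x^e)|^T .
\end{equation}

Let $M(g)$ be the result of replacing $x_j$ by $K^{-1/T}q_j$ in $g$, for all $j\in V_i$, and then applying $L$. The substitution multiplies degrees by at most $d-1$, so $M$ is a pseudo-expectation of order $2\ell$. The substitution also fixes the variables outside $V_i$. Hence the other blocks are bounded for $(M,T)$, and those that were spread remain so. Let $L'$ be the restriction of $M$ to order $\ell$.

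Let $\deg h\leq\ell-1$ and $j\in V_i$. Since $q_j$ is fixed by the substitution, $M(h^2x_jq_j)=K^{1/T}M(h^2x_j^2)$. Thus \eqref{eq:holder}, with $\xi(g)=M(h^2g)$, gives
\begin{equation}\label{eq:key}
\sum_{e\ni j}b_e|M(h^2\x^e)|^T\geq K\,M(h^2x_j^2)^T .
\end{equation}

\textit{The value.} By \eqref{eq:norming} and the Cauchy--Schwarz inequality for $L$, we have $s_j\leq L(x_j^2)^{T/2}L(q_j^2)^{T/2}$. Since $V_i$ is normalized for $(L,T)$, it follows that
\[
\val(\B;L,T)^2=\Big(\sum_{j\in V_i}s_j\Big)^2\leq\sum_{j\in V_i}L(q_j^2)^T=K^2\sum_{j\in V_i}M(x_j^2)^T .
\]
By \eqref{eq:key} with $h=1$, the right-hand side is at most $K\val(\B;L',T)$.

\textit{The block $V_i$ is spread.} Fix $h$ and $\vv$ as in \eqref{eq:spread}. If $M(h^2)=0$, the Cauchy--Schwarz inequality for $h$ and $hx_j^2$ gives $M(h^2x_j^2)=0$, and there is nothing to prove. Otherwise, scale $h$ so that $M(h^2)=1$. We must show that
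\[
S:=\sum_{j\in V_i}(v_j/u_j)^tM(h^2x_j^2)^T\leq1,
\]
and we may assume $S>0$. Define $\rho_j>0$ by $\rho_j^{2T}=(v_j/u_j)^t/S$. Let $\tilde g$ be obtained from $g$ by replacing $x_j$ by $\rho_jx_j$ for $j\in V_i$, and put $M'(g):=M(h^2\tilde g)$. Since $\deg h+k\leq2\ell$, this is a pseudo-expectation of order $k$, and the blocks other than $V_i$ are bounded for $(M',T)$. The choice of the $\rho_j$ gives $\sum_{j\in V_i}M'(x_j^2)^T=1$. Hence $(M',T)$ is $k$-admissible.

Let $\uu'$ be the weight that equals $\vv$ on $V_i$ and $\uu$ elsewhere. By the definition of $K$ and by \eqref{eq:key},
\begin{align*}
K\geq\val(\A_{\uu',t};M',T)
&=\sum_{j\in V_i}(v_j/u_j)^{t/2}\rho_j^T\sum_{e\ni j}b_e|M(h^2\x^e)|^T\\
&\geq\frac K{\sqrt S}\sum_{j\in V_i}(v_j/u_j)^tM(h^2x_j^2)^T=K\sqrt S .
\end{align*}
Therefore $S\leq1$.
\end{proof}

Once all blocks are spread, the exponent $T$ can be increased without losing admissibility.

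\begin{lemma}\label{lem:power}
If $L$ has order $k$ and all blocks are spread for $(L,T)$, then
\[
\val(\B;L,T)\leq K^{1-t}\omega_t(\A)^t .
\]
\end{lemma}

\begin{proof}
For nonnegative numbers $z_j$, the supremum of $\sum_jv_j^tz_j$ over positive probability vectors is $(\sum_jz_j^{1/(1-t)})^{1-t}$. So, with $T':=T/(1-t)$, condition \eqref{eq:spread} says that
\begin{equation}\label{eq:renyi}
\sum_{j\in V_i}\big(u_j^{-t/T}L(h^2x_j^2)\big)^{T'}\leq L(h^2)^{T'} .
\end{equation}
Let $L'(g)$ be the result of replacing every $x_j$ by $u_j^{-t/(2T)}x_j$ in $g$ and then applying $L$. By \eqref{eq:renyi}, all blocks are bounded for $(L',T')$. Hence $\val(\B;L',T')\leq K$. Since $|L(\x^e)|^T=|L'(\x^e)|^T(\uu^e)^{t/2}$, H\"older's inequality gives
\[
\val(\B;L,T)\leq\Big(\sum_eb_e|L'(\x^e)|^{T'}\Big)^{1-t}\Big(\sum_eb_e(\uu^e)^{1/2}\Big)^t .
\]
The first sum is at most $K$. The second equals $\sum_ea_e(\uu^e)^{(1+t)/2}\leq\omega_t(\A)$.
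\end{proof}

\begin{proposition}[Contraction]\label{prop:contraction}
For all $k\geq d$ and $0<t<1$,
\[
\Lambda_{(2d)^dk,\,t}(\A)\leq\Lambda_{k,t}(\A)^{1-t/2^d}\,\omega_t(\A)^{t/2^d}.
\]
\end{proposition}

\begin{proof}
Let $(L,T)$ be $(2d)^dk$-admissible, and put $\nu:=\val(\B;L,T)$. Apply Lemma~\ref{lem:step} to the $d$ blocks in turn, starting with the block that is not bounded, if there is one. Each step divides the order by $2d$, and the new ratio of the value to $K$ is at least the square of the old one. We end with a pair of order $k$ for which all blocks are spread and the value is at least $K(\nu/K)^{2^d}$. By Lemma~\ref{lem:power},
\[
(\nu/K)^{2^d}\leq(\omega_t(\A)/K)^t .
\]
Now take the supremum over $(L,T)$ and $\uu$.
\end{proof}

\subsection{Worst case bound}\label{sec:bound}
Define
\[
k_m:=d(2d)^{dm}\quad(m=0,1,2,\dots),\qquad C_d:=3\cdot2^d\,d\log(2d).
\]

\begin{theorem}\label{thm:main}
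Let $\A$ be a real partially symmetric tensor of order $d$ with $N$ entries, and let $r\geq d$. Then $\lambda_r^{\sos}(\A)\leq N^{C_d/\log r}\lambda(|\A|)$. In particular, if $\A$ is nonnegative, then
\[
\lambda(\A)\leq\lambda_r^{\dnn}(\A)\leq\lambda_r^{\sos}(\A)\leq N^{C_d/\log r}\,\lambda(\A).
\]
\end{theorem}

\begin{proof}
We may assume that $\A\neq0$ and regard it as multilinear. We iterate Proposition~\ref{prop:contraction} while decreasing $t$. Put
\[
J_m:=m+2^{d+2},\qquad t_m:=\frac{2^{d+1}}{J_m}\leq\frac12,
\]
and define $\theta_m$ by $\Lambda_{k_m,t_m}(|\A|)=N^{\theta_m}\lambda(|\A|)$. We claim that $\theta_m\leq2^{d+1}/J_m$.

For $m=0$, the claim is $\theta_0\leq1/2$, which holds by Lemma~\ref{lem:basic}(ii). Assume it for $m$, and write $J=J_m$. Proposition~\ref{prop:contraction} with $t=t_m$, together with \eqref{eq:omega} and Lemma~\ref{lem:basic}(iii), gives
\[
\theta_{m+1}\leq\Big(1-\frac2J\Big)\theta_m+\frac{t_m-t_{m+1}}2
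\leq2^d\Big(\frac{2(J-2)}{J^2}+\frac1{J(J+1)}\Big)
=2^d\,\frac{2J^2-J-4}{J^2(J+1)}\leq\frac{2^{d+1}}{J+1}.
\]
This proves the claim.

Choose $m$ with $k_m\leq r<k_{m+1}$. By parts (i) and (iii) of Lemma~\ref{lem:basic},
\[
\lambda_r^{\sos}(\A)\leq N^{t_m/2+\theta_m}\lambda(|\A|)\leq N^{3\cdot2^d/J_m}\lambda(|\A|).
\]
Finally, $\log r\leq(m+2)d\log(2d)\leq J_md\log(2d)$.
\end{proof}

The feasible set of the relaxation does not depend on $\A$. The theorem therefore has a dual form, which compares pseudo-moments with true moments entry by entry.

\begin{proposition}[Entrywise Domination]\label{prop:domination}
Let $L$ be a spherical pseudo-expectation of order $r\geq d$ on the blocks $V_1,\dots,V_d$. There is a finitely supported probability measure $\mu$ on the $d$-tuples of nonnegative unit vectors such that
\[
|L(\x^e)|\leq N^{C_d/\log r}\int\x^e\,\mathrm d\mu\quad\text{for all }e .
\]
\end{proposition}

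\begin{proof}
Let $\rho:=N^{C_d/\log r}$, and let $Q$ be the convex hull of the nonnegative rank-one tensors of norm one. Since $Q$ is compact, the tensors that are entrywise at most some element of $\rho Q$ form a closed convex set. Suppose that $(|L(\x^e)|)_e$ is not in this set. A separating functional $\A$ must be nonnegative, and satisfies $\sum_ea_e|L(\x^e)|>\rho\lambda(\A)$. Giving each $a_e$ the sign of $L(\x^e)$ contradicts Theorem~\ref{thm:main}.
\end{proof}

\subsection{Hypercontractive tensors}\label{sec:hyper}
For fixed $t$, Proposition~\ref{prop:contraction} gives geometric convergence in $m$. This leads to a much better bound when the tensor stays bounded on sets slightly larger than the Euclidean balls. For $\A\geq0$, a weight $\mathbf w$ and $0\leq t<1$, let
\[
\|\A\|_{t,\mathbf w}:=\max\Big\{\sum_ea_e\x^e:\ \sum_{j\in V_i}w_j\Big|\frac{x_j}{\sqrt{w_j}}\Big|^{2/(1+t)}\leq1,\ i=1,\dots,d\Big\}.
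\]
By Jensen's inequality, $\|\A\|_{t,\mathbf w}\geq\|\A\|_{0,\mathbf w}=\lambda(\A)$. We say that $\A$ is \textit{hypercontractive with margin $t$} if equality holds for some $\mathbf w$.

\begin{theorem}\label{thm:hyper}
Let $\A$ be a nonnegative tensor of order $d$ with $N$ entries, and let $0<t<1$ and $0<\epsilon\leq1$. If
\[
r\geq d(2d)^d\Big(\frac{2\log N}{\epsilon}\Big)^{C_d/t},
\]
then $\lambda_r^{\sos}(\A)\leq(1+\epsilon)\|\A\|_{t,\mathbf w}$ for every weight $\mathbf w$. In particular, $\lambda_r^{\sos}(\A)\leq(1+\epsilon)\lambda(\A)$ if $\A$ is hypercontractive with margin $t$.
\end{theorem}

\begin{proof}
Assume $\A\neq0$, and let $\tilde\A$ have the entries $a_e(\mathbf w^e)^{-t/2}$. Then $\tilde\A_{\mathbf w,t}=\A$, so $\Lambda_{k,0}(\A)\leq\Lambda_{k,t}(\tilde\A)$. The change of variables $x_j=w_j^{-t/2}u_j^{(1+t)/2}$ shows that $\omega_t(\tilde\A)=\|\A\|_{t,\mathbf w}$. By Lemma~\ref{lem:basic} and $m$ applications of Proposition~\ref{prop:contraction} to $\tilde\A$,
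\[
\lambda_r^{\sos}(\A)\leq N^{(1-t/2^d)^m}\|\A\|_{t,\mathbf w}\qquad\text{whenever }r\geq k_m .
\]
Take $m:=\lceil(2^d/t)\log(2\epsilon^{-1}\log N)\rceil$. Then $r\geq k_m$, and the factor is at most $\exp(\epsilon/2)\leq1+\epsilon$.
\end{proof}

The weight $\mathbf w$ does not enter the relaxation, so it need not be known.

\begin{example}
Let $G$ be an entrywise nonnegative operator between two finite probability spaces. Suppose that the first has $n$ points, with positive masses $w_j$. Put $\phi_j:=x_j/\sqrt{w_j}$. The quartic form $\|G\phi\|_{L^4}^4$ corresponds to a nonnegative symmetric tensor $\A$ with $\lambda(\A)=\|G\|_{L^2\to L^4}^4$. Using $\mathbf w$ in all four modes, H\"older's inequality gives $\|\A\|_{t,\mathbf w}\leq\|G\|_{L^{2/(1+t)}\to L^4}^4$. Thus, for fixed $1<q<2$, whenever $\|G\|_{L^q\to L^4}\leq C$, the SOS relaxation of order $(\epsilon^{-1}\log n)^{O_q(1)}$ certifies that $\|G\|_{L^2\to L^4}\leq(1+\epsilon)C$.
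\end{example}

\subsection{A Positivstellensatz}\label{sec:positive}
We return to the partially symmetric setting, with all $\alpha_i$ even. As explained in \cite[Section~3.1]{HST-19}, an odd degree can be made even by multiplying by a new variable, and this keeps the coefficients nonnegative. Let
\[
g(\x):=\prod_{i=1}^p\|\x^{(i)}\|^{\alpha_i},\qquad s(\x):=\prod_{i=1}^p\|\x^{(i)}\|^2 .
\]
The multiplier below is that of Reznick \cite{R-95}. To certify a bound within $N^\epsilon$, its exponent can be taken independent of the dimensions.

\begin{proposition}\label{prop:positive}
Let $\A\geq0$, $r\geq d$ and $\gamma\geq N^{C_d/\log r}\lambda(\A)$. Then $s^r(\gamma g-f_\A)$ is a sum of squares.
\end{proposition}

\begin{proof}
Suppose not. The SOS cone is closed, so there is a linear functional $Y$ on the multi-forms of degrees $\alpha_i+2r$ that is nonnegative on squares and negative on $s^r(\gamma g-f_\A)$. The form $s^rg$ is a positive combination of the squares of all monomials of degrees $\alpha_i/2+r$. Since $Y\neq0$, we have $Y(s^rg)>0$, and we scale this number to one.

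Consider a monomial $\x^\beta$ of total degree at most $2r$, with degree $\delta_i$ in $\x^{(i)}$. If all $\delta_i$ are even, put
\[
L(\x^\beta):=Y\Big(\x^\beta\prod_{i=1}^p\|\x^{(i)}\|^{\alpha_i+2r-\delta_i}\Big),
\]
and otherwise put $L(\x^\beta):=0$. Then $L(1)=1$, and the spherical identities hold.

Given $h$ with $\deg h\leq r$, write $h=\sum_\pi h_\pi$ according to the parities $\pi\in\{0,1\}^p$ of the degrees in the $p$ groups. Then $L(h^2)=\sum_\pi L(h_\pi^2)$. Multiplying the terms of $h_\pi$ by powers of the $\|\x^{(i)}\|^2$ turns it into a multi-form $H_\pi$ of some degrees $\tau_i\leq r$, and
\[
L(h_\pi^2)=Y\Big(H_\pi^2\prod_{i=1}^p\|\x^{(i)}\|^{\alpha_i+2r-2\tau_i}\Big)\geq0 .
\]
So $L$ is a spherical pseudo-expectation of order $r$ with $L(f_\A)=Y(s^rf_\A)>\gamma$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, all tensors are symmetric, nonnegative and of order four.

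\subsection{The exponent at a fixed order}\label{sec:exponent}
We use the following theorem of Grigoriev \cite{G-01} and Schoenebeck \cite{S-08}. There is a constant $C$ such that, for every $k$, some system of $m\leq Ck$ parity equations $z_{i_1}z_{i_2}z_{i_3}=\pm1$ has the following two properties. No assignment in $\{\pm1\}$ satisfies more than $3m/4$ of the equations. Yet some pseudo-expectation $P$ of order $k$ vanishes on all multiples, of degree at most $2k$, of the polynomials $z_i^2-1$ and of the polynomials $z_{i_1}z_{i_2}z_{i_3}\mp1$ defining the equations.

\begin{proposition}\label{prop:lower}
There is a constant $c>0$ with the following property. For every $r\geq2$, there are infinitely many $n$ and nonzero nonnegative tensors $\A\in\Sym(\otimes^4\R^n)$ such that
\[
\lambda_r^{\dnn}(\A)\geq n^{c/(r\log r)}\lambda(\A).
\]
\end{proposition}

\begin{proof}
Take the above system with $k=6r$. Form a graph whose $4m$ vertices are the pairs consisting of an equation and a satisfying assignment to its three variables. Two distinct vertices are adjacent if their assignments are consistent. The clique number $\kappa$ is at most $3m/4$; in particular $m\geq2$. Let $\B$ be the symmetric tensor of the form
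\[
F(\y):=\sum_{v\sim v'}y_v^2y_{v'}^2,
\]
where the sum is over ordered adjacent pairs. By the Motzkin--Straus theorem \cite{MS-65},
\[
\lambda(\B)=1-\frac1\kappa\leq1-\frac4{3m}.
\]

Let $I_v(\mathbf z)$ be the cubic indicator polynomial of the assignment at $v$. Define $L$ by substituting $y_v=I_v/\sqrt m$ and applying $P$. Modulo the polynomials $z_i^2-1$, every product of indicators equals its own square, and $I_vI_{v'}=0$ for inconsistent $v,v'$. Modulo the equations, the four indicators of each equation sum to one. Hence $L$ is spherical of order $r$ and nonnegative on monomials, and
\[
L(F)=L\Big(\|\y\|^4-\sum_vy_v^4\Big)=1-\frac1m\geq\Big(1+\frac1{3m}\Big)\lambda(\B).
\]
In particular, $\B\neq0$.

Let $\A$ be the $s$-th Kronecker power of $\B$. It is a nonnegative symmetric tensor of order four and dimension $n=(4m)^s$. For nonnegative tensors $\B$ and $\B'$, evaluate the multilinear form of their Kronecker product at matrices $X_1,\dots,X_4$ of Frobenius norm one. Writing $X_i(j)$ for the $j$-th row of $X_i$, we see from \eqref{eq:banach} that the result is at most
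\[
\lambda(\B')\sum_eb_e\prod_{i=1}^4\|X_i(e_i)\|\leq\lambda(\B')\lambda(\B).
\]
Therefore $\lambda(\A)\leq\lambda(\B)^s$.

On the other hand, substitute $\x=\y_1\otimes\dots\otimes\y_s$ and apply $L$ separately to each $\y_l$. Kronecker products of doubly nonnegative matrices are doubly nonnegative, and $\|\x\|^2=\prod_l\|\y_l\|^2$. So this functional is feasible for $\lambda_r^{\dnn}(\A)$, and its value is $L(F)^s$. The ratio is thus at least $(1+\frac1{3m})^s$. Since $m\leq6Cr$, this is at least $n^{c/(r\log r)}$.
\end{proof}

\subsection{P\'olya's multiplier}\label{sec:polya}
Let $\Sigma^+$ be the cone of forms that can be written as an SOS form plus a form with nonnegative coefficients. For a symmetric tensor of order four, the $\eta$-th member of the hierarchy in \cite[Section~3.4]{HST-19}, applied to $-f_\A$, yields the upper bound
\[
\pi_\eta(\A):=\inf\big\{\gamma:(\mathbf e^{\mathsf T}\x)^{2\eta}\big(\gamma\|\x\|^4-f_\A(\x)\big)\in\Sigma^+\big\}.
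\]
It is proved there that $\pi_\eta(\A)\to\lambda(\A)$ as $\eta\to\infty$.

In high dimension, a vector can have a small norm and a large coordinate sum. Near such a vector the multiplier is almost constant. We combine this with a quantitative form of the classical observation that the lowest degree part of a sum of squares is a sum of squares.

\begin{theorem}\label{thm:polya}
There is a constant $c>0$ such that, for infinitely many $n$, some nonzero nonnegative tensor $\A\in\Sym(\otimes^4\R^n)$ satisfies
\[
\pi_\eta(\A)\geq n^c\lambda(\A)\quad\text{for all }0\leq\eta\leq n^c .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lower} with $r=2$, there is a $c_0>0$ such that, for infinitely many $m$, some nonzero nonnegative $\B\in\Sym(\otimes^4\R^m)$ has $\lambda_2^{\dnn}(\B)\geq m^{c_0}\lambda(\B)$. Write $F:=f_\B$, and put
\[
D:=3m,\qquad B:=200m^6D^8,\qquad R:=mDB,\qquad n:=m+R^2=O(m^{32}).
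\]
Extend $\B$ by zeros to a tensor $\A$ of dimension $n$. Then $\lambda(\A)=\lambda(\B)$. It suffices to prove that
\begin{equation}\label{eq:half}
\pi_\eta(\A)\geq\tfrac12\lambda_2^{\dnn}(\B)\quad\text{for all }\eta\leq m .
\end{equation}

Let $\gamma$ be feasible for $\pi_\eta(\A)$. Then $\gamma\geq\lambda(\B)>0$, so $|F(\y)|\leq\gamma\|\y\|^4$ for all $\y\in\R^m$. In the certificate, set each of the $R^2$ new variables equal to $1/R$. Their sum is $R$ and the sum of their squares is one. After division by $R^{2\eta}$, we obtain
\begin{equation}\label{eq:restricted}
\Phi(\y):=\Big(1+\frac{\mathbf e^{\mathsf T}\y}R\Big)^{2\eta}\big(\gamma(1+\|\y\|^2)^2-F(\y)\big)=\|\mathbf h(\y)\|^2+\nu(\y).
\end{equation}
Here $\mathbf h$ is a vector of polynomials of degree at most $\eta+2\leq D$, and $\nu$ has nonnegative coefficients. A subscript $k$ will denote the homogeneous part of degree $k$.

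Let $1\leq b\leq B$ and $\|\y\|_\infty\leq b$. The first factor of $\Phi$ is at most $\exp(DmB/R)=\exp(1)$, and the second is at most $8\gamma m^2b^4$ in absolute value. Hence $|\Phi(\y)|\leq22\gamma m^2b^4$. Moreover, $|\nu(\y)|\leq\nu(b\mathbf e)\leq\Phi(b\mathbf e)$. It follows that
\[
\|\mathbf h(\y)\|\leq7\sqrt\gamma\,mb^2\qquad\text{for }\|\y\|_\infty\leq b .
\]

Markov's inequality \cite{BE-95} states that $\max|\phi'|\leq D^2\max|\phi|$ on $[-1,1]$ for every real polynomial $\phi$ of degree at most $D$. Apply it $k$ times to $\phi(\zeta)=\langle\mathbf z,\mathbf h(\zeta b\y)\rangle$, where $\y$ and $\mathbf z$ are unit vectors. This gives
\begin{equation}\label{eq:markov}
\|\mathbf h_k(\y)\|\leq7\sqrt\gamma\,mD^{2k}b^{2-k}\qquad\text{for }\|\y\|=1 .
\end{equation}

Comparing the parts of degree four in \eqref{eq:restricted}, we get
\begin{equation}\label{eq:quartic}
\gamma\|\y\|^4-F=\|\mathbf h_2\|^2+\nu_4+\Delta,
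\end{equation}
where
\[
\Delta:=2\langle\mathbf h_1,\mathbf h_3\rangle+2\langle\mathbf h_0,\mathbf h_4\rangle
-2\gamma\binom{2\eta}2\Big(\frac{\mathbf e^{\mathsf T}\y}R\Big)^2\|\y\|^2-\gamma\binom{2\eta}4\Big(\frac{\mathbf e^{\mathsf T}\y}R\Big)^4 .
\]
Use \eqref{eq:markov} with $b=1$ for $k=0,1$, and with $b=B$ for $k=3,4$. On the unit sphere we also have $2\eta|\mathbf e^{\mathsf T}\y|/R\leq1/B$. Therefore
\[
|\Delta(\y)|\leq\frac{196\gamma m^2D^8+2\gamma}B\leq\frac\gamma{m^4}\qquad\text{for }\|\y\|=1 .
\]
By Banach's theorem, each of the $m^4$ entries of the symmetric tensor of $\Delta$ is at most $\gamma/m^4$ in absolute value.

Let $L$ be feasible for $\lambda_2^{\dnn}(\B)$. Its moments of degree four lie in $[0,1]$, so $L(\Delta)\geq-\gamma$. It is nonnegative on $\|\mathbf h_2\|^2$ and on $\nu_4$. Applying $L$ to \eqref{eq:quartic} gives $\gamma-L(F)\geq-\gamma$, which proves \eqref{eq:half}.
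\end{proof}

\section{Conclusions}\label{sec:con}

For nonnegative tensors of a fixed order, the exponent in the worst case gap of the SOS and DNN relaxations over the multi-sphere tends to zero as the order $r$ of the relaxation grows. For symmetric tensors of order four, it lies between constant multiples of $1/(r\log r)$ and $1/\log r$. With P\'olya's multiplier, the exponent stays bounded away from zero. This favors the spherical multiplier when guarantees uniform in the dimension are wanted.

Several things are not achieved here. The constant $C_d$ is exponential in $d$, so the bounds do not explain the tightness observed at the lowest order in \cite{NW-14,HST-19}. The proof bounds optimal values, and gives no procedure for extracting a rank-one tensor from a moment matrix. Finally, the factor $1+\epsilon$ at polylogarithmic order is proved only for hypercontractive tensors with a fixed margin. We do not know whether it holds for all nonnegative tensors.

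\begin{thebibliography}{99}

\bibitem{B-38} S.~Banach, \"Uber homogene Polynome in $(L^2)$, Studia Math. 7 (1938), 36--44.

\bibitem{BKS-14} B.~Barak, J.~A. Kelner and D.~Steurer, Rounding sum-of-squares relaxations, Proc. STOC, 2014; arXiv:1312.6652.

\bibitem{BKS-17} B.~Barak, P.~K. Kothari and D.~Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, Proc. STOC, 2017.

\bibitem{BCCFV-10} A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v c, U.~Feige and A.~Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, Proc. STOC, 2010.

\bibitem{BGGLT-17} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee and M.~Tulsiani, Weak decoupling, polynomial folds, and approximate optimization over the sphere, Proc. FOCS, 2017; arXiv:1611.05998.

\bibitem{BE-95} P.~Borwein and T.~Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

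\bibitem{DDV-00} L.~De~Lathauwer, B.~De~Moor and J.~Vandewalle, On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors, SIAM J. Matrix Anal. Appl. 21 (2000), 1324--1342.

\bibitem{DW-12} A.~C. Doherty and S.~Wehner, Convergence of SDP hierarchies for polynomial optimization on the hypersphere, arXiv:1210.5048, 2012.

\bibitem{FF-21} K.~Fang and H.~Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math. Program. 190 (2021), 331--360.

\bibitem{GJ-26} W.~Gay and F.~G. Jeronimo, The collapse of unentangled stoquastic Merlin--Arthur proof systems, arXiv:2605.16249, 2026.

\bibitem{G-01} D.~Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001), 613--622.

\bibitem{HL-13} C.~J. Hillar and L.-H. Lim, Most tensor problems are NP-hard, J. ACM 60 (2013), Article 45.

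\bibitem{HKPRSS-17} S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm and D.~Steurer, The power of sum-of-squares for detecting hidden structures, Proc. FOCS, 2017.

\bibitem{HST-19} S.~Hu, D.~Sun and K.-C. Toh, Best nonnegative rank-one approximations of tensors, SIAM J. Matrix Anal. Appl. 40 (2019), 1527--1554. Section numbers refer to arXiv:1810.13372.

\bibitem{L-01} J.~B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001), 796--817.

\bibitem{LW-26} Y.~Liu and P.~Wu, The power of unentanglement without destructive interference, arXiv:2604.27886, 2026.

\bibitem{MS-65} T.~S. Motzkin and E.~G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965), 533--540.

\bibitem{N-12} J.~Nie, Sum of squares methods for minimizing polynomial forms over spheres and hypersurfaces, Front. Math. China 7 (2012), 321--346.

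\bibitem{NW-14} J.~Nie and L.~Wang, Semidefinite relaxations for best rank-1 tensor approximations, SIAM J. Matrix Anal. Appl. 35 (2014), 1155--1179.

\bibitem{R-95} B.~Reznick, Uniform denominators in Hilbert's seventeenth problem, Math. Z. 220 (1995), 75--97.

\bibitem{S-08} G.~Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, Proc. FOCS, 2008.

\bibitem{SH-05} A.~Shashua and T.~Hazan, Non-negative tensor factorization with applications to statistics and computer vision, Proc. ICML, 2005.

\end{thebibliography}
\end{document}
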